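\documentclass{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bproof}{\noindent\textit{Proof. }}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\T}{\mathcal T}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\act}[1]{\textit{#1}}

\begin{document}

\title{Where the faces of optimism part:\\
optimistic models under value-preserving\\ state abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimism can be placed in a model or in a table of values, and on Markov
states both choices lead to efficient exploration. We show that they differ
when the agent sees the states through an abstraction that preserves the
optimal action values exactly. Optimistic Q-learning is known to remain
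efficient there. We consider discounted episodic tasks and greedy agents with
fixed tie-breaking. For $\gamma\ge0.9$, one deterministic MDP with 27 states
defeats every agent that replans with a monotone optimistic backup of each
state-action pair's own samples: on a suitable sequence of start states, it
errs in a constant fraction of arbitrarily many episodes. For vanishing
count-based bonuses, including the optimistic initial model (OIM), no finite
mistake bound holds even with i.i.d.\ start states. Forbidding values to
increase makes a finite bound possible. However, with count-based bonuses,
complete planning and arbitrary start states, its best degree in $1/\epsilon$
is $\Theta(H)$, where $H=1/(1-\gamma)$. We determine, up to a constant factor,
how fast such an agent must forget old samples to make the degree independent
of $H$. The resulting variant of OIM makes $\tilde O(kH^5/\epsilon^2)$ mistakes
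on $k$ abstract state-action pairs.
\end{abstract}

\section{Introduction}

An agent in a large environment has to treat many situations as the same. The
quantities it needs for acting are the optimal action values, so it is natural
to merge states on which these agree. Such an abstraction loses nothing about
optimal behavior, but the merged states need not be Markov.

Szita and L\H{o}rincz \cite{SL08} presented a range of exploration methods as
forms of one principle, optimism. Their \emph{optimistic initial model} (OIM)
moves the optimism from the initial values into the model. The agent can then
keep every sample and plan as much as it likes, without erasing its reason to
explore. We ask whether this move is still harmless when only the values are
preserved.

It is not, and the reason is shared by a whole family of methods. We prove
three things about discounted episodic tasks. The lower bounds concern greedy
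agents with fixed tie-breaking.
\begin{enumerate}
\item For $\gamma\ge0.9$, an agent that replans with monotone optimistic
backups, each using one pair's own samples, has no mistake bound in terms of
the size of the problem. For vanishing count-based bonuses this holds even with
i.i.d.\ start states.
\item If values are never allowed to increase, a bound becomes possible. With
count-based bonuses, complete planning, equally weighted samples and arbitrary
start states, it must be exponential in the horizon.
\item If, in addition, old samples are forgotten quickly enough, OIM is
polynomial with any amount of planning. Our upper and lower bounds give the
same order for the required rate of forgetting.
\end{enumerate}

Earlier work is discussed in Section~\ref{s:lit}. Section~\ref{s:alg} defines
the agents, Section~\ref{s:ana} states and explains the theorems, and
Section~\ref{s:sum} summarizes them. All proofs are in the Appendix. We begin
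with the setting.

\subsection{Markov decision processes and abstractions}

The environment is a finite MDP with rewards in $[-1,1]$ and discount rate
$\gamma<1$. We write $H=1/(1-\gamma)$. The set of actions may depend on the
state. There may be a final state $\bot$, whose value is known to be $0$. When
it is reached, a new episode begins in some start state. Our upper bounds allow
start states chosen adaptively, and also tasks that never end. In our lower
bounds the start states are fixed in advance or i.i.d.

An \emph{abstraction} is a map $\phi$ from the states to a finite set $X$. It
is \emph{value-preserving} if $\phi(s)=\phi(s')$ implies that $s$ and $s'$ have
the same actions and that
\[
 Q^*(s,a)=Q^*(s',a)\qquad\text{for every }a .
\]
Then $Q^*(x,a)$ and $V^*(x)$ are well defined for $x\in X$. Let $k$ be the
number of abstract state-action pairs. For any table $Q$ we write
$V(x)=\max_aQ(x,a)$ and $V(\bot)=0$.

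\subsection{The exploration problem}

At step $t$ the agent sees only $x_t=\phi(s_t)$. It executes the pair
$z_t=(x_t,a_t)$ and observes a reward $r_t$ and a successor
$y_t\in X\cup\{\bot\}$. The step is an \emph{$\epsilon$-mistake} if
\[
 Q^*(x_t,a_t)\le V^*(x_t)-\epsilon .
\]
We want the number of $\epsilon$-mistakes in the whole run to be polynomial in
$k$, $H$, $1/\epsilon$ and $\ln(1/\delta)$, with probability $1-\delta$.

The law of $y_t$ depends on the hidden state $s_t$, so there is no true
abstract model to estimate. What remains is that
\begin{equation}\label{e:xi}
 \xi_t:=r_t+\gamma V^*(y_t)-Q^*(z_t)
\end{equation}
has mean zero given the past, the hidden state and the action.

\section{Related literature}\label{s:lit}

\subsection{Optimistic models}

R-max \cite{BT02}, MBIE and MBIE-EB \cite{StL08}, and OIM \cite{SL08} solve an
optimistic version of the empirical model and act greedily. On Markov states
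this design has been refined to minimax optimality, up to logarithms
\cite{AOM17,ZCLD,ZZC26}. Lee and Oh \cite{LO25} obtain the optimal leading term
with a bonus of order $1/n$, which is the order produced by OIM. Some of these
algorithms, such as UCBVI \cite{AOM17}, take the minimum of the new and the old
value. We call this \emph{clipping}.

\subsection{Optimistic values}

Even-Dar and Mansour \cite{EM01} analyzed Q-learning with optimistic initial
values. Jin et al.\ \cite{Jin18} proved polynomial regret for Q-learning with
bonuses and step sizes $(H+1)/(H+n)$. With step sizes $1/n$, Q-learning can be
exponentially slow in the horizon \cite{EM03}, because it averages outdated
targets. On Markov states a model removes this problem, since old samples are
evaluated again with current values.

\subsection{Value-preserving abstraction}

Li, Walsh and Littman \cite{LWL06} call these abstractions $Q^*$-irrelevant.
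They show that Q-learning converges on them, and that the abstract model has
the correct optimal values however the merged states are weighted. Hutter
\cite{Hut16} extends the latter fact to general histories. Dong, Van Roy and
Zhou \cite{DVZ19} prove that optimistic Q-learning on such aggregated states
has polynomial regret in finite-horizon tasks.

\subsection{Models under abstraction}

Abel et al.\ \cite{Abel18} observed that R-max can lose its guarantee when it
is combined with an abstraction. Starre et al.\ \cite{Sta23} point out that
abstract samples are dependent, and recover a guarantee for R-max when the
transition probabilities are approximately preserved. These are the closest
predecessors of our lower bounds, which concern exact preservation of values
and cover all bonuses of a class at once. Sun et al.\ \cite{Sun19} give a
separation in the opposite direction, in favor of model-based learning, when a
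class containing the true model is supplied.

\section{Construction of the algorithms}\label{s:alg}

An agent is specified by how it weights samples, how it adds optimism, and how
it plans.

\textbf{Sample weights.} Fix an integer $q\ge1$, the \emph{forgetting rate}.
For a sequence $u_1,u_2,\dots$ define running averages by
\[
 \av u_n=(1-\alpha_n)\av u_{n-1}+\alpha_nu_n,\qquad
 \alpha_n=\frac q{n+q-1}.
\]
For $q=1$ this is the ordinary mean, and $q=H+1$ gives the step sizes of
\cite{Jin18}. The weights of $u_1,\dots,u_n$ in $\av u_n$ are nondecreasing,
sum to one, and are at most $q/n$. The first $i$ terms have total weight
\[
 W(i,n)=\prod_{j=i+1}^n(1-\alpha_j)=\prod_{j=0}^{q-1}\frac{i+j}{n+j}.
\]
Hence $(i/n)^q\le W(i,n)\le i/n$, and
\begin{equation}\label{e:half}
 W(i,n)\ge\tfrac12\qquad\text{if }\ i\le n\le\bigl(1+\tfrac1{2q}\bigr)i .
\end{equation}

\textbf{Optimistic backups.} Values are kept in $[-H,B]$, for some $B\ge H$.
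Suppose that $z$ has been executed $n$ times before step $t$, with rewards
$r_1,\dots,r_n$ and successors $y_1,\dots,y_n$. Its backup is
\[
 (\T_tQ)(z)=F_n\bigl(r_1,V(y_1),\dots,r_n,V(y_n)\bigr).
\]
We call $(F_n)$ an \emph{optimistic rule} if $F_0=B$, each $F_n$ is
nondecreasing in the successor values $v_j$, and
\[
 \av{r+\gamma v}_n\le F_n(r_1,v_1,\dots,r_n,v_n)\le B .
\]
The numbers $r_j+\gamma v_j$ are the \emph{targets}.

The rule is \emph{count-based} if $F_n=f_n(\av{r+\gamma v}_n)$, where $f_n(u)$
is nondecreasing in $u$, nonincreasing in $n$, and
$u\le f_n(u)\le f_0(u)=B$. A count-based rule is \emph{vanishing} if
$\beta_n:=\sup_u(f_n(u)-u)$ tends to $0$.

\textbf{Replanning.} A \emph{replanning agent} uses at each step a solution of
$Q_t=\T_tQ_t$. In our examples for this agent the abstract transitions are
acyclic, so the solution is unique.

\textbf{Clipping.} A \emph{clipping agent} starts from $Q_0\equiv B$. After
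step $t$ it applies updates
\[
 Q(z):=\min\{Q(z),(\T_{t+1}Q)(z)\}
\]
to $z_t$ and to any other pairs. It \emph{plans completely} if it takes for
$Q_{t+1}$ the largest $Q\le Q_t$ with $Q\le\T_{t+1}Q$. This table exists,
because $Q\equiv-H$ is admissible and admissibility is preserved by suprema.

\textbf{Action selection.} Both agents are greedy with respect to $Q_t$. In the
lower bounds, ties are broken by a fixed order on the actions. Some restriction
of this kind is needed, since for $F_n\equiv B$ the tie-breaking could run any
algorithm at all.

\textbf{The repaired algorithm.} Algorithm~\ref{a:oim} combines the optimistic
initial model with clipping and forgetting. As in OIM, a fictitious outcome of
value $M$ keeps probability $1/(n+1)$.

\begin{algorithm}[ht]
\caption{OIM with clipping and forgetting}\label{a:oim}
\begin{algorithmic}
\STATE \textbf{Input:} optimism $M\ge H$, forgetting rate $q$
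\STATE for all $z$: $n(z):=0$, $\hat R(z):=0$, $\hat P(z,\cdot):=0$, $Q(z):=H$
\FOR{$t=0,1,\dots$}
\STATE execute a greedy pair $z_t$ and observe $r_t$, $y_t$
\STATE $n(z_t):=n(z_t)+1$; \ $\alpha:=q/(n(z_t)+q-1)$
\STATE $\hat R(z_t):=(1-\alpha)\hat R(z_t)+\alpha r_t$; \
       $\hat P(z_t,\cdot):=(1-\alpha)\hat P(z_t,\cdot)+\alpha\mathbf 1_{y_t}$
\FOR{each $z$ in any list of pairs that contains $z_t$}
\STATE $u:=\hat R(z)+\gamma\sum_y\hat P(z,y)V(y)$
\STATE $Q(z):=\min\{Q(z),\ (M+n(z)u)/(n(z)+1)\}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{s:ana}

We first place the known methods in this scheme, and then treat replanning and
clipping in turn.

\subsection{Relationship to other methods}

\textbf{Optimistic initial model.} With value iteration run to convergence, OIM
is the replanning agent with $q=1$, $B=V_{\max}$ and
$f_n(u)=(V_{\max}+nu)/(n+1)$. Algorithm~\ref{a:oim} is the clipping agent with
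$B=H$ and $f_n(u)=\min\{H,(M+nu)/(n+1)\}$.

\textbf{Exploration bonuses and R-max.} A nonincreasing bonus $b(n)\to0$ gives
$f_n(u)=\min\{B,u+b(n)\}$. This includes MBIE-EB with capped values. The
version of R-max that keeps updating known pairs has $f_n(u)=B$ below a
threshold and $f_n(u)=u$ from the threshold on. All the rules so far are
count-based and vanishing.

\textbf{Interval estimation.} Maximizing over an $L_1$ or Kullback--Leibler
ball around the empirical transitions, and capping at $B$, is monotone and
optimistic. It depends also on $\max_yV(y)$, but this equals $B$ while some
pair is untried. One pair stays untried in the example of
Theorem~\ref{t:replan}, so that theorem covers these methods too.

\subsection{Replanning has no mistake bound}

\begin{thm}\label{t:replan}
Let $\gamma\ge0.9$. There is a deterministic MDP with 27 states and at most two
actions per state, together with a value-preserving abstraction, that has the
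following property. For every $q$, every optimistic rule and every integer
$K\ge1$, there is a sequence of at most $10qK$ start states on which the
replanning agent makes at least $K$ mistakes with $\epsilon=0.007$.
\end{thm}

The rule may be tuned to $K$. Thus, for fixed $q$, no tuning gives sublinear
worst-case regret either.

The idea is as follows. A frequently visited state $\s h$ leads to a state
$\s y$, where the agent has correctly abandoned an inferior action. That action
leads to a state $\s w$ with few samples. New samples at $\s w$, which lead to
little-known states, raise its optimistic value. Replanning passes the increase
to $\s y$, and then through all the old samples of $\s h$ at once. The agent
now pays to reach $\s h$. However, it arrives in a different hidden state,
which does not lead to $\s y$. The estimate at $\s y$ is therefore not
corrected, and the error at $\s h$ lasts until the old samples are outnumbered.

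For the usual bonuses, the agent's own choices can produce this sequence of
events.

\begin{thm}\label{t:iid}
Let $\gamma\ge0.9$ and $q=1$, and take any vanishing count-based rule. For
every $K$ and $\delta>0$ there is an MDP with 51 states, at most three actions
per state and i.i.d.\ start states, together with a value-preserving
abstraction, on which the replanning agent makes at least $K$ mistakes with
$\epsilon=0.003$, with probability at least $1-\delta$.
\end{thm}

\subsection{Clipping and the rate of forgetting}

Clipping prevents the increase used above. It does not prevent old samples from
pointing to states that are no longer visited and whose values are still high.

\begin{thm}\label{t:clip}
Let $H\ge20$, $q\ge1$ and $0<\epsilon<1/30$, and take any count-based rule.
There are a deterministic MDP with $O(qH^2\ln(1/\epsilon))$ states and at most
two actions per state, a value-preserving abstraction, and a sequence of start
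states, on which the clipping agent with complete planning makes at least
\[
 \Bigl(\frac1{30\epsilon}\Bigr)^{H/(100q)}
\]
$\epsilon$-mistakes.
\end{thm}

For $q=1$ and $\epsilon=0.01$, this is $2^{\Omega(H)}$ mistakes in a
deterministic MDP with $O(H^2)$ states. The example preserves outdated values
in actions that the agent has stopped taking. The model then averages outdated
targets, much as Q-learning does with step sizes $1/n$. The exponent has the
right order:

\begin{thm}\label{t:upper}
Let $0<\epsilon\le1$, $0<\delta<1$ and $q\ge1$. Put
\[
 M=H+\frac{4qH^3}{\epsilon}\ln\frac{64kqH^4}{\epsilon^2\delta},\qquad
 \Gamma=\frac MH\Bigl(1+\ln\frac{8MH}\epsilon\Bigr),\qquad
 p=\max\Bigl\{1,\frac{2H}q\Bigr\}.
\]
Take any MDP with a value-preserving abstraction, any start states, and any
tie-breaking. With any update lists, or with complete planning,
Algorithm~\ref{a:oim} makes at most
\[
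 k\,\Gamma\,\bigl(32H^2/\epsilon\bigr)^p
\]
$\epsilon$-mistakes, with probability at least $1-\delta$. For
$q=\lceil2H\rceil$ this is $\tilde O(kH^5/\epsilon^2)$, where $\tilde O$ hides
logarithmic factors.
\end{thm}

\begin{rem}
Fix $H\ge20$ and $q$, and let $\epsilon\to0$. For count-based clipping agents
with complete planning, any mistake bound that is polynomial in $k$ and
$1/\epsilon$ has degree at least $H/(100q)$ in $1/\epsilon$. Degree at most
$2+2H/q$ is attained, up to logarithms. So, with $q$ chosen as a function of
$H$, the degree can be bounded independently of $H$ if and only if
$q=\Omega(H)$.
\end{rem}

For $p=1$ the proof of Theorem~\ref{t:upper} adapts the Q-learning analyses of
\cite{Jin18,DVZ19}. Slower forgetting is handled by Hardy's inequality.

\subsection{Replanning without optimism}

The absence of any bound in Theorem~\ref{t:replan} cannot be blamed on the
empirical model alone.

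\begin{prop}\label{p:naive}
Let $0<\epsilon\le1$ and $0<\delta<1$. Consider the agent that takes a
least-tried action while some action of the current abstract state has been
tried fewer than $N$ times. Otherwise it is greedy in the plain empirical
model, in which untried pairs have value $0$. For a suitable
\[
 N=(2kH/\epsilon)^{O(H\ln(2H/\epsilon))}\ln(2/\delta),
\]
it makes at most $kN$ $\epsilon$-mistakes with probability at least
$1-\delta$, under any value-preserving abstraction and any start states.
\end{prop}

\section{Summary of the results}\label{s:sum}

The table lists the worst-case numbers of $\epsilon$-mistakes under a
value-preserving abstraction, with the assumptions of the theorems.

\begin{center}
\begin{tabular}{l||c|c}
 & equal weights ($q=1$) & forgetting ($q=\lceil2H\rceil$)\\ \hline
replanning, any optimistic rule & unbounded & unbounded\\
clipping, best count-based rule & degree $\Theta(H)$ in $1/\epsilon$
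 & $\tilde O(kH^5/\epsilon^2)$
\end{tabular}
\end{center}

Recomputing values from the model and weighting all samples equally are usually
counted as advantages over Q-learning. For the agents studied here, each of
them separately rules out polynomial exploration when only values are
preserved. Once both are given up, any amount of planning is safe.

The lower bounds do not cover posterior sampling, sample windows of fixed
length, or backups that inspect the counts of other pairs. We do not know
whether Theorem~\ref{t:clip} holds with i.i.d.\ start states, or whether some
agent that remembers only the empirical counts and rewards can be polynomial.

\appendix

\section{Proofs of the lower bounds for replanning}

Named states are written in sans serif. States that differ only in a numerical
superscript are merged by the abstraction. An arrow carries the reward of a
deterministic transition. Where no action is named, the state has only one.

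Every transition in this section satisfies $r+\gamma V^*(y)=Q^*(z)$, and the
abstract transitions are acyclic. Backward induction therefore gives
$Q_t\ge Q^*$ at all times.

Both proofs use a component with 23 states, which we call a \emph{switch}. Let
$g=0.1$ and $R=g\sum_{i=0}^8\gamma^{2i+1}\le0.9$. The transitions are
\[
\begin{array}{lll}
 (\s y,\act{stop})\xrightarrow{0}\bot, &
 (\s y,\act{try})\xrightarrow{-g}\s w^1, & \\[3pt]
 \s w^1\xrightarrow{0}\bot, & \s w^2\xrightarrow{R}\s e_1, &
 \s w^3\xrightarrow{R}\s e_0,\\[3pt]
 \s e_i\xrightarrow{-g}\s e_i', & \s e_i'\xrightarrow{0}\s e_{i+1} &
 (1\le i\le9,\ \s e_{10}=\bot).
\end{array}
\]
The state $\s e_0$ has two actions, both leading to $\bot$ with reward
$-R/\gamma\ge-0.9$. Since $V^*(\s e_0)=V^*(\s e_1)=-R/\gamma$, the three copies
of $\s w$ all have value $0$. Also $V^*(\s y)=0$.

Let $F_n[r,v]$ denote $F_n$ applied to $n$ copies of $(r,v)$, and put
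\[
 G_n=F_n\bigl[-g,\,F_n[0,0]\bigr].
\]
As long as $\s w^2$ and $\s w^3$ are unvisited, $G_n$ is the value of
$(\s y,\act{try})$ after $n$ episodes that executed it.

Given $m\ge1$, let $m'=\max\{m-1,1\}$. The \emph{loading state} is $\s w^2$ if
$m\ge2$, and $\s w^3$ if $m=1$. A \emph{loading} is a run from the loading
state to $\bot$.

\begin{lem}\label{l:switch}
Suppose that $G_{m-1}\ge0$, that $(\s y,\act{try})$ is executed $m$ times, and
that the switch is then loaded $m'$ times. Afterwards
$Q(\s y,\act{try})\ge0.02$.
\end{lem}
\bproof
If $m=1$, one action of $\s e_0$ remains untried, so $V(\s e_0)=B\ge0$. If
$m\ge2$, each of $\s e_1,\s e_1',\dots,\s e_9,\s e_9'$ has $m-1$ samples. By
monotonicity, $V(\s e_{i+1})\ge0$ implies $V(\s e_i')\ge F_{m-1}[0,0]$, and
then $V(\s e_i)\ge G_{m-1}\ge0$. Starting from $V(\bot)=0$, we obtain
$V(\s e_1)\ge0$.

In both cases $\s w$ has $m$ targets equal to $0$, followed by $m'$ targets
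that are at least $R$. The latter have weight at least $m'/(m+m')\ge1/3$. Thus
$V(\s w)\ge R/3$, and
\[
 Q(\s y,\act{try})\ge-g+\frac{\gamma R}3
 \ge g\Bigl(\frac13\sum_{i=1}^9 0.81^i-1\Bigr)\ge0.02 ,
\]
because the sum exceeds $3.6$.
\eproof

\noindent\textit{Proof of Theorem~\ref{t:replan}.}
Add four states to a switch:
\[
 \s h^1\xrightarrow{0}\s y,\quad \s h^2\xrightarrow{0}\bot,\quad
 (\s c,\act{stop})\xrightarrow{0}\bot,\quad
 (\s c,\act{try})\xrightarrow{0}\s o,\quad
 \s o\xrightarrow{-0.008}\s h^2 .
\]
Both copies of $\s h$ have value $0$, so the abstraction is value-preserving.
Choosing \act{try} at $\s c$ loses $0.008\gamma\ge0.007$. Name the actions so
that \act{try} wins ties. The episodes come in three batches.

First, start $4qK$ episodes in $\s h^1$. Let $m$ be the number of them in which
\act{try} is chosen at $\s y$. The first choice is a tie, so $m\ge1$. When
\act{try} was last chosen, we had
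$G_{m-1}=Q(\s y,\act{try})\ge Q(\s y,\act{stop})\ge0$.

Second, start $m'\le4qK$ episodes in the loading state. By
Lemma~\ref{l:switch}, $V(\s y)\ge0.02$ afterwards.

Third, start $2K$ episodes in $\s c$. They do not enter the switch, so
$V(\s y)$ stays unchanged. By (\ref{e:half}), the first $4qK$ samples of $\s h$
keep weight at least $1/2$. Its other targets are $0$. Hence $V(\s h)\ge0.009$
and $V(\s o)\ge-0.008+0.009\gamma\ge0$ throughout the batch. Whenever the two
actions of $\s c$ have the same count $n$,
\[
 Q(\s c,\act{try})=F_n[0,V(\s o)]\ge F_n[0,0]=Q(\s c,\act{stop}),
\]
and \act{try} is chosen. So the count of \act{stop} never exceeds that of
\act{try}, and \act{try} is chosen at least $K$ times.

There are at most $10qK$ episodes. The agent and the MDP are deterministic, so
the start states can be fixed in advance.
\eproof

In the next proof, rare start states trip a first switch. The agent responds by
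avoiding the states that would correct its estimate, and by loading a second
switch itself.

\medskip\noindent\textit{Proof of Theorem~\ref{t:iid}.}
This time let \act{stop} win ties at $\s y$. For a vanishing rule, $G_n$ is
nonincreasing, $G_0=B$ and $G_n\to-g$. Let $m\ge1$ be the least $n$ with
$G_n\le0$. After $n$ executions, the value of $(\s y,\act{stop})$ lies in
$[0,\beta_n]$. So in an unloaded switch \act{try} is executed at most $m$
times. If $\s y$ is visited infinitely often, then \act{try} is executed
exactly $m$ times and $V(\s y)\to0$.

By Lemma~\ref{l:switch}, there is a least $i^*\le m'$ such that $i^*$
subsequent loadings make $Q(\s y,\act{try})$ positive. Let $\sigma$ be the
minimum of this positive value and $1$. It depends only on the rule and on
$\gamma$.

\emph{The MDP.} Take two separate switches, I and II, with entry states
$\s y_{\rm I}$ and $\s y_{\rm II}$, and add five states. From $\s h^1$ the agent
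moves to $\s y_{\rm I}$ or $\s y_{\rm II}$, and from $\s o^1$ to $\s h^1$ or
$\bot$, with equal probabilities. The states $\s h^2$ and $\s o^2$ lead to
$\bot$. All these rewards are $0$. The state $\s c$ has three actions:
\begin{itemize}
\item $a_1$ has reward $0$ and leads to $\s o^1$ or $\bot$ with equal
probabilities;
\item $a_2$ has reward $-\sigma/25$ and leads to $\s o^2$, except that with
probability $\pi_2$ it is \emph{diverted} to the loading state of II;
\item $a_3$ has reward $-0.003$ and leads to $\s h^2$.
\end{itemize}
An episode starts in the loading state of I with probability $\pi_1$, and in
$\s c$ otherwise. All copies of $\s h$ and $\s o$ have value $0$. So the
abstraction is value-preserving, and each choice of $a_3$ is a mistake. We draw
in advance, independently, the sequences of fair coins, diversion coins and
start coins.

\emph{The reference run.} First let $\pi_1=\pi_2=0$. Go through
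$\s y_{\rm I},\s y_{\rm II},\s h,\s o$ in this order. Each of them, if visited
infinitely often, has estimated value tending to $0$. For $\s h$ and $\s o$
this holds because each successor either has value tending to $0$, or is
visited finitely often and has weight tending to $0$.

If $a_2$ or $a_3$ were executed infinitely often, its value would therefore
become and stay negative. This is impossible, since $Q(\s c,a_1)\ge0$. Hence,
almost surely, the run \emph{settles}: from some time on only $a_1$ is chosen
at $\s c$, and \act{try} has been executed $m$ times in each switch.

\emph{Choice of the parameters.} Take $n_0$ with $\beta_{n_0}\le10^{-4}$. Let
$\mathcal D$ be the event that
\begin{itemize}
\item no diversion is drawn for the first $n_0$ executions of $a_2$, nor for
any execution of $a_2$ made in the reference run; and
\item for every $n$, the fraction of diversions among the first $n$ coins is at
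most $10^{-4}/B$.
\end{itemize}
By the maximal inequality for averages of i.i.d.\ variables, the second
condition fails with probability at most $10^4B\pi_2$. The first involves an
almost surely finite number of coins, and this number is independent of them.
So we can fix $\pi_2>0$ with $\Pr(\mathcal D)\ge1-\delta/3$. Next fix $N$ so
that, with probability at least $1-\delta/3$, the first $N-K$ coins contain at
least $m'$ diversions. We work on these two events and let $\pi_1\to0$. Terms
written $o(1)$ tend to $0$ in probability.

Call the $N$ episodes after the $i^*$-th loading of I the \emph{window}. With
probability tending to one, the first loading of I comes after the reference
run has settled, and all episodes of the window start in $\s c$. Fewer than
$i^*$ loadings leave $Q(\s y_{\rm I},\act{try})\le0$ and do not change
$V(\s y_{\rm I})$. So the episodes that start in $\s c$ before the window agree
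with the reference run. Their number tends to infinity, while $N$ is fixed. By
the law of large numbers and $\beta_n\to0$, throughout the window
\begin{gather*}
 V(\s h)=\tfrac\gamma2\bigl(V(\s y_{\rm I})+V(\s y_{\rm II})\bigr)+o(1),\qquad
 V(\s o)=\tfrac\gamma2V(\s h)+o(1),\\
 Q(\s c,a_1)=\tfrac\gamma2V(\s o)+o(1).
\end{gather*}

\emph{Behavior in the window.} Until $a_1$ is chosen,
$V(\s y_{\rm I})\ge\sigma$, so $V(\s o)\ge\sigma/5-o(1)$. At least three
quarters of the samples of $a_2$ lead to $\s o$, and the others lead to a state
of nonnegative value. Therefore
\[
 Q(\s c,a_2)-Q(\s c,a_1)\ge\tfrac\gamma4V(\s o)-\tfrac\sigma{25}-o(1)
 \ge0.005\,\sigma-o(1)>0 .
\]
By induction, $a_1$ is never chosen in the window, and neither $\s y_{\rm I}$
nor $\s y_{\rm II}$ is visited.

Once $a_2$ has been diverted $m'$ times, Lemma~\ref{l:switch} gives
$V(\s y_{\rm II})\ge0.02$, so $V(\s h)\ge0.009-o(1)$. On $\mathcal D$ we then
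have $Q(\s c,a_2)\le\gamma V(\s o)+2\cdot10^{-4}$. Consequently
\[
 Q(\s c,a_3)-Q(\s c,a_2)\ge\tfrac\gamma2V(\s h)-0.0032-o(1)
 \ge0.0008-o(1)>0 ,
\]
and $a_2$ is not chosen again in the window. Thus $a_2$ is chosen at most $N-K$
times there, and $a_3$ at least $K$ times. For small enough $\pi_1$, the total
probability of failure is at most $\delta$.
\eproof

\section{Proof of the lower bound for clipping}

Under complete planning, the table $\min\{Q_t,\T_{t+1}Q_{t+1}\}$ is admissible
and at least $Q_{t+1}$, so it equals $Q_{t+1}$. Hence
\begin{equation}\label{e:min}
 Q_t(z)=\min_{\tau\le t}\,(\T_\tau Q_\tau)(z).
\end{equation}
In particular, if the average target of $z$ has always been at least $\theta$,
where $\theta\le B$, then $Q_t(z)\ge\theta$.

Let $H\ge20$ and $\ell=\lceil H\rceil$. The next lemma shows that, whatever the
count-based rule is, we can build an action whose estimate comes to rest just
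above a prescribed level.

\begin{lem}\label{l:probe}
Let $0<\theta\le0.1$ and $\eta=2\theta/H$. There are $O(qH)$ auxiliary states,
a number $g\in[0,\theta]$, a limit $n^*\in\{1,2,\dots\}\cup\{\infty\}$, and a
schedule that assigns to each execution of a pair $z$ one of at most $q+2$
deterministic transitions, with the following properties.
\begin{enumerate}
\item[(a)] Each transition satisfies $r+\gamma V^*(y)=-g$, and the episode then
ends after visiting auxiliary states only.
\item[(b)] While $z$ has been executed at most $n^*$ times, $Q(z)\ge\theta$.
\item[(c)] After the episode of the $n^*$-th execution, $Q(z)<\theta+\eta$.
\end{enumerate}
\end{lem}
\bproof
Let $m$ be the least $n\ge1$ with $f_n(\theta)<\theta+\eta$, or $\infty$ if
there is none. Let $m'=\max\{m-1,1\}$. We first build a \emph{reservoir}: a set
of states with an entry $\s e$, such that during the first $m'$ passes through
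it
\begin{equation}\label{e:res}
 \gamma\bigl(V(\s e)-V^*(\s e)\bigr)\ge\theta .
\end{equation}

If $m=1$, take a single state with two actions leading to $\bot$ with reward
$0$. After one pass its estimated value is still $B$, so (\ref{e:res}) holds.

If $m\ge2$, take a chain $\s e=\s e_1\to\dots\to\s e_\ell\to\bot$. The last
reward is $\theta$, and the others are $\theta-\gamma(\theta+\eta)$. All counts
are below $m$. Backward induction and (\ref{e:min}) show that every target in
the chain is at least $\theta$, and every estimated value is at least
$\theta+\eta$. The numbers $D_i=\theta+\eta-V^*(\s e_i)$ satisfy $D_\ell=\eta$
and $D_i=\eta+\gamma D_{i+1}$. So
$D_1=2\theta(1-\gamma^\ell)\in[1.26\,\theta,\,2\theta]$, which gives
(\ref{e:res}). In both cases $|V^*(\s e)|\le\theta$.

The pair $z$ will enter a reservoir with reward $-g-\gamma V^*(\s e)$, or go to
$\bot$ with reward $-g$. This gives (a), and all rewards lie in $[-1,1]$. If
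$m=\infty$, send every execution to one reservoir, and take $g=0$ and
$n^*=\infty$.

Now let $m<\infty$. Let $\Lambda\ge\theta$ be the left side of (\ref{e:res})
after exactly $m'$ passes. By (\ref{e:min}) it depends only on the reservoir,
and by clipping the left side is at least $\Lambda$ at all earlier times. Take
$q+1$ separate reservoirs. Send the first $n_1=(q+1)m'\ge\max\{m,q\}$
executions to them, $m'$ to each, and all later executions to $\bot$.

Let $n^*$ be the largest $n\ge n_1$ with $W(n_1,n)\Lambda\ge\theta$. Since
$n^*\ge q$, we have $W(n_1,n^*+1)\ge W(n_1,n^*)/2$. Therefore
\[
 g:=W(n_1,n^*)\Lambda-\theta\in[0,\theta].
\]
During the first $n^*$ executions, the average target of $z$ is at least
$W(n_1,n^*)\Lambda-g=\theta$. This proves (b). After the episode of the
$n^*$-th execution the average equals $\theta$, so
$Q(z)\le f_{n^*}(\theta)\le f_m(\theta)<\theta+\eta$.
\eproof

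\noindent\textit{Proof of Theorem~\ref{t:clip}.}
Put
\[
 J=\Bigl\lfloor\frac H{20}\ln\frac1{30\epsilon}\Bigr\rfloor,\qquad
 \theta_j=3\epsilon\Bigl(1+\frac{20}H\Bigr)^{J-j}\quad(0\le j\le J).
\]
Then $\theta_j\le0.1$ and $\theta_{j-1}\le2\theta_j$.

\emph{The MDP.} There is an abstract state $\s h$ with one action, of reward
$0$. For $1\le j\le J$ there is an abstract state $\s y_j$ with two actions.
The action \act{back} leads to $\s h$ with reward $0$. The action \act{probe}
is the one given by Lemma~\ref{l:probe} for $\theta_j$, with its own auxiliary
states. The episodes come in phases.

Phase $0$ has $N_0=4q(\ell+1)$ episodes. Each starts in its own copy of $\s h$
and moves to a new, unmerged state with two actions, both leading to $\bot$
with reward $0$. These new states keep the estimated value $B\ge\theta_0$
forever.

An episode of phase $j\ge1$ follows the path
\[
 \s h\to\s y_j\to\s h\to\s y_j\to\dots\to\s h\to\bot,
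\]
with $\ell$ visits to $\s y_j$, unless the agent leaves it by choosing
\act{probe}. The hidden state records $j$, the position on the path, and the
transition that \act{probe} would make. There is at most one probe per episode,
so the choice of start state can enforce the schedule of Lemma~\ref{l:probe}.

Phase $j$ ends with the first episode after which $\s h$ has at least
$(1+\frac1{4q})N_{j-1}$ samples. Let $N_j$ be their number at that time. An
episode adds at most $\ell+1\le N_{j-1}/(4q)$ samples, so
\begin{equation}\label{e:grow}
 \bigl(1+\tfrac1{4q}\bigr)N_{j-1}\le N_j\le\bigl(1+\tfrac1{2q}\bigr)N_{j-1}.
\end{equation}

The final phase has $\lfloor N_J/(2q)\rfloor$ episodes, starting in a state
$\s c$. There \act{stop} leads to $\bot$ with reward $0$. The action \act{try},
which wins ties, has reward $-\epsilon$ and leads to a copy of $\s h$ that
moves to $\bot$.

All copies of $\s h$ have value $0$. In all copies of $\s y_j$, \act{back} has
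value $0$ and \act{probe} has the same value $-g_j\le0$. So the abstraction is
value-preserving, and \act{try} is an $\epsilon$-mistake. There are
$O(qH(J+1))$ hidden states. Everything is deterministic, so the start states
can be fixed in advance.

\emph{Few samples of $\s h$ lead to $\bot$.} In phases $1,\dots,J$, any two
such samples are separated by at least $\ell$ other samples. The weights are
nondecreasing, so all but the last of them have total weight at most $1/\ell$.
The last has weight at most $q/N_0\le1/\ell$. Their total weight is therefore
at most $2/H$.

\emph{No probe exceeds its limit.} Suppose that this is true up to some time in
phase $j$. By Lemma~\ref{l:probe}(b), $V(\s y_i)\ge\theta_i$ for all $i\le j$
up to that time. By (\ref{e:half}) and (\ref{e:grow}), the samples of $\s h$
from earlier phases have weight at least $1/2$. Those of them that do not lead
to $\bot$ have successor value at least $\theta_{j-1}$. So the average
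successor value at $\s h$ is at least
\[
 \theta_j+\tfrac12(\theta_{j-1}-\theta_j)-\tfrac2H\theta_{j-1}
 \ \ge\ \theta_j\bigl(1+\tfrac6H\bigr).
\]
In earlier phases the corresponding bound was larger. Applying (\ref{e:min})
first to $\s h$ and then to \act{back}, we obtain
\[
 Q(\s y_j,\act{back})\ge\gamma^2\theta_j\bigl(1+\tfrac6H\bigr)
 \ge\theta_j\bigl(1-\tfrac2H\bigr)\bigl(1+\tfrac6H\bigr)
 \ge\theta_j\bigl(1+\tfrac2H\bigr).
\]
By Lemma~\ref{l:probe}(c), a probe that has reached its limit has a strictly
smaller value than this, and it is not chosen again. The states $\s y_i$ with
$i<j$ are no longer visited. This completes the induction.

\emph{The final phase.} The first $N_J$ samples of $\s h$ keep weight at least
$1/2$, and their relative weights do not change. The average successor value at
$\s h$ is thus at least $\frac12(1-\frac2H)\theta_J\ge1.35\,\epsilon$, as it
also was at all earlier times. Every target of \act{try} is at least
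$-\epsilon+1.35\gamma^2\epsilon\ge0$.

By (\ref{e:min}), the value of \act{try} after $n$ executions is at least
$f_n(0)$, which is the value of \act{stop} after $n$ executions. As in the
proof of Theorem~\ref{t:replan}, \act{try} is chosen in at least half of the
episodes. By (\ref{e:grow}) and $\ln(1+\frac1{4q})\ge\frac1{5q}$, the number of
mistakes is at least
\[
 \frac{N_J}{8q}\ \ge\ \frac{\ell+1}2\,e^{J/(5q)}
 \ \ge\ \Bigl(\frac1{30\epsilon}\Bigr)^{H/(100q)} .
\]
\eproof

\section{Proofs of the upper bounds}

For a pair $z$, let $\av\xi_n$ be the running average of the variables
(\ref{e:xi}) over its first $n$ executions. The following lemma is the only
probabilistic step.

\begin{lem}\label{l:conc}
Let $0<\zeta\le1$ and
$M'=\frac{qH^2}\zeta\ln\frac{4kqH^2}{\zeta^2\delta}$. With probability at least
$1-\delta$, $|\av\xi_n|\le\zeta+M'/n$ for every pair and every $n\ge1$.
\end{lem}
\bproof
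Set the variable to $0$ for executions that never occur. For a fixed pair we
obtain martingale differences, each confined to an interval of length $2H$. The
weights in $\av\xi_n$ are deterministic, and their squares sum to at most
$q/n$. The Azuma--Hoeffding inequality gives
\[
 \Pr\bigl[\,|\av\xi_n|>\zeta+M'/n\,\bigr]
 \le2\exp\Bigl(-\frac{n\zeta^2+2\zeta M'}{2qH^2}\Bigr).
\]
The sum over $n\ge1$ is at most
$(4qH^2/\zeta^2)\exp(-\zeta M'/(qH^2))=\delta/k$.
\eproof

Next is a weighted form of Hardy's inequality, with the classical proof
(see \cite{HLP} for $q=1$).

\begin{lem}\label{l:hardy}
Let $p\ge1$, $pq>1$ and $u_1,\dots,u_N\ge0$. Put $A_n=\av u_n$. Then
$\bigl(1-\frac1{pq}\bigr)\|A\|_p\le\|u\|_p$.
\end{lem}
\bproof
With $A_0=0$, we have $u_n=A_n+\frac{n-1}q(A_n-A_{n-1})$. Convexity of the
$p$-th power gives
\[
 u_nA_n^{p-1}\ge A_n^p+\frac{n-1}{pq}\bigl(A_n^p-A_{n-1}^p\bigr).
\]
Summation by parts shows that
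$\sum_n(n-1)(A_n^p-A_{n-1}^p)\ge-\sum_nA_n^p$. So
$(1-\frac1{pq})\|A\|_p^p\le\sum_nu_nA_n^{p-1}$, and H\"older's inequality
bounds the right side by $\|u\|_p\|A\|_p^{p-1}$.
\eproof

\noindent\textit{Proof of Theorem~\ref{t:upper}.}
Take $\zeta=\epsilon/(4H)$, so that $M=M'+H$, and work on the event of
Lemma~\ref{l:conc}. Backups are monotone, so every allowed way of planning has
two properties:
\begin{enumerate}
\item[(i)] $Q_{t+1}\le Q_t$ and $Q_{t+1}(z_t)\le(\T_{t+1}Q_t)(z_t)$;
\item[(ii)] if $L\le Q_t$ and $L\le\T_{t+1}L$, then $L\le Q_{t+1}$.
\end{enumerate}

\emph{Optimism is preserved.} Let $L=\max\{Q^*-\zeta H,-H\}$. Evaluated at $L$,
the average target of a pair $z$ with $n\ge1$ samples is at least
\[
 Q^*(z)+\av\xi_n-\gamma\zeta H\ge Q^*(z)-\zeta H-M'/n .
\]
Since $M-M'=H\ge Q^*(z)$, its backup is at least $Q^*(z)-\zeta H$. Backups are
also at least $-H$, and they equal $H$ for untried pairs. So $L\le\T_tL$ for
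all $t$, and (ii) gives
\begin{equation}\label{e:opt}
 Q_t\ge Q^*-\zeta H .
\end{equation}

\emph{A recursion for the excess.} Define
\begin{gather*}
 D_t(x)=\bigl(V_t(x)-V^*(x)-2\zeta H\bigr)_+,\qquad e_t=D_t(y_t),\\
 d_t=\bigl(Q_t(z_t)-Q^*(z_t)-2\zeta H\bigr)_+ .
\end{gather*}
These numbers lie in $[0,2H]$, and $D_t$ is nonincreasing in $t$. The agent is
greedy, so $D_t(x_t)\le d_t$. Either $y_t=x_{t+1}$, or $y_t=\bot$ and $e_t=0$.
Hence
\begin{equation}\label{e:shift}
 e_t\le d_{t+1}+\Delta_t,\qquad\Delta_t:=D_t(y_t)-D_{t+1}(y_t).
\end{equation}
The total decrease at each state is at most $2H$, so
$\|\Delta\|_p\le2Hk^{1/p}$.

Suppose that $z_t$ was executed earlier at steps $t_1<\dots<t_n$, with
$n\ge1$. Let $\av e_n$ be the running average of $e_{t_1},\dots,e_{t_n}$. By
(i), $Q_t(z_t)\le(\T_{t_n+1}Q_{t_n})(z_t)$, and
$V_{t_n}(y_{t_j})\le V^*(y_{t_j})+2\zeta H+e_{t_j}$. Therefore
\[
 Q_t(z_t)-Q^*(z_t)\le\frac{M+H+M'}{n+1}+\zeta+2\gamma\zeta H+\gamma\av e_n .
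\]
Subtracting $2\zeta H$ and using $d_t\le2H$, we get
\begin{equation}\label{e:rec}
 d_t\le b_n+\gamma\av e_n,\qquad
 b_n:=\min\Bigl\{2H,\Bigl(\frac{2M}{n+1}-\zeta\Bigr)_+\Bigr\}.
\end{equation}
This also holds for $n=0$, with $\av e_0=0$, because $b_0=2H$. Moreover
\[
 \sum_{n\ge0}b_n^p\le(2H)^{p-1}\cdot2M\Bigl(1+\ln\frac{2M}\zeta\Bigr)
 =(2H)^p\,\Gamma .
\]

\emph{Solving the recursion.} Fix $T$, and let $\|d\|_p$ be the norm of
$(d_t)_{t\le T}$. In (\ref{e:rec}), each pair occurs at most once with each
count $n$, and only the $e_t$ with $t<T$ appear. Since $pq\ge2H$,
\[
 \frac\gamma{1-1/(pq)}\le1-\frac1{2H}.
\]
Apply Minkowski's inequality to (\ref{e:rec}), then Lemma~\ref{l:hardy} to each
pair, and then (\ref{e:shift}). The result is
\[
 \|d\|_p\le2H(k\Gamma)^{1/p}
 +\Bigl(1-\frac1{2H}\Bigr)\bigl(\|d\|_p+2Hk^{1/p}\bigr).
\]
As $\Gamma\ge1$, it follows that $\|d\|_p\le8H^2(k\Gamma)^{1/p}$ for every $T$.

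At an $\epsilon$-mistake, (\ref{e:opt}) gives
$Q_t(z_t)=V_t(x_t)\ge Q^*(z_t)+\epsilon-\zeta H$. So
$d_t\ge\epsilon-3\zeta H=\epsilon/4$. There are at most
$k\Gamma(32H^2/\epsilon)^p$ such steps.
\eproof

\noindent\textit{Proof of Proposition~\ref{p:naive}.}
Use Lemma~\ref{l:conc} with $q=1$ and $\zeta=\epsilon/(8H)$. Put
\[
 n_j=\lceil M'/\zeta\rceil\,\lceil2Hk/\zeta\rceil^j,\qquad
 J=\lceil H\ln(16H/\epsilon)\rceil,\qquad N=n_J .
\]
Fix a time, and let $\hat Q\in[-H,H]$ be the optimal table of the empirical
model. Say that a state has \emph{rank} $j$ if each of its actions has been
tried at least $n_j$ times. Let $E_j$ be the largest value of $|\hat Q-Q^*|$ at
states of rank $j$, or $0$ if there are none. Then $E_0\le2H$.

Let $1\le j\le J$. At a state that does not have rank $j-1$, only least-tried
actions have been taken. So the number of times it has been entered is at most
$n_{j-1}$ times its number of actions. In total, at most $kn_{j-1}$ samples
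lead to such states. The Bellman equation of the empirical model now gives
\[
 E_j\le2\zeta+\gamma E_{j-1}+2H\,\frac{kn_{j-1}}{n_j}
 \le3\zeta+\gamma E_{j-1}.
\]
Thus $E_J\le3\zeta H+2H\gamma^J<\epsilon/2$, and no greedy step is an
$\epsilon$-mistake. There are at most $kN$ other steps.
\eproof

\end{document}
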